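# Limits on local estimates of network controllability

Claude

*Autonomous unpublished manuscript*

**The smallest eigenvalue of the controllability Gramian determines the worst-case energy needed to steer a network. Duan, Nishikawa, and Motter proposed estimating it from small neighborhoods, with an error that decays almost exponentially in their radius. Here, we determine which rates can hold uniformly in the network size. For linear networks with bounded degrees, bounded weights, and a fixed time horizon, we show that the worst-case error on any connected graph is, up to constants, the largest rate at which a reversible random walk can escape from all the neighborhoods. For balls of $\tau$ hops and at most $S\ge\tau$ nodes, this rate is at most of order $\Psi=\min\{1,\tau^{-2}\log^2(2S/\tau)\}$. It is at least of order $\tau^{-2}$ whenever the diameter exceeds $2\tau$. No estimator based on unlabeled neighborhoods improves on $\Psi$: for all $S\ge100\tau$, we construct two unweighted diffusive networks with identical neighborhoods, one uncontrollable and the other with smallest eigenvalue at least of order $\Psi$. Up to a logarithm, the upper bound extends to the projected infinite-horizon Gramian of undirected diffusive networks whose pinned Laplacian has a spectral gap. We also construct directed networks in which the driver placement with the best local estimate is uncontrollable, although another placement of the same size needs only bounded energy.**

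A network that satisfies the Kalman rank condition may still need an enormous amount of energy to control [1–3]. The relevant quantity is the smallest eigenvalue $\lambda$ of the controllability Gramian. Guarantees for local controllers also depend on quantitative controllability or stabilizability of the whole network [4, 5]. It is therefore important to know whether $\lambda$ can itself be found locally.

Duan, Nishikawa, and Motter [6] introduced an information distance on networks and estimated $\lambda$ from the Gramian submatrices on neighborhoods of radius $\tau$. They obtained an error $O(v(\tau)^{-1})$, where $v$ is a subexponential function, taken to be $v(\tau)=e^{\tau^{0.9}}(1+\tau)^{1.2}$. They then used the estimate as the objective for driver placement. For one fixed connected network, any rate holds with a large enough constant, because the error vanishes once a neighborhood contains every node. Scalability requires a constant independent of the size $N$. The argument in SI Text 4 of ref. [6] does not supply one, since it inverts submatrices that can be arbitrarily close to singular.

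In this article, we prove that no such constant exists and find the rate that replaces it. In the most extreme of our examples, the network is uncontrollable even though every set of up to $N/3$ nodes can be steered with bounded energy. On planar graphs, by contrast, the error at a fixed horizon is $O(\tau^{-2})$ regardless of size.

The closest earlier work is in operator theory. Chen, Tessera, Wang, and Yu [7] asked when the norm of a finite-range operator is nearly attained on vectors of bounded support, and showed that this can fail on expanders. Sako [8] proved that this property is equivalent to Yu's property A; see also refs. [9, 10]. For band operators on the line, Chandler-Wilde, Chonchaiya, and Lindner [11] gave quantitative spectral enclosures from finite sections. To our knowledge, three things are new here: a constant-factor determination of the Gramian error on each finite graph, exactly uncontrollable networks attaining the optimal rate, and a bound for the infinite-horizon Gramian, whose entries need be neither bounded nor decaying.

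## Local Estimates of Controllability

### Definitions and Setting

We consider $\dot x=Cx+Bu$ with scalar node states, where $B$ is diagonal, with ones at the driver nodes and zeros elsewhere. Let

$$W=\int_0^t e^{Cs}Be^{C^Ts}\,ds,\qquad \lambda=\lambda_{\min}(W).$$

Each node $i$ has a neighborhood $\mathcal N_i\ni i$. A vector is *local* if it is supported in one neighborhood. The estimate of ref. [6] is

$$\tilde\lambda=\min_i\lambda_{\min}\big(W(\mathcal N_i,\mathcal N_i)\big)=\min\{x^TWx:\ x\text{ local},\ \|x\|=1\}. \tag{1}$$

Let $G$ be a connected graph with $N\ge2$ nodes and degrees at most $d$. A *network on $G$* is a real matrix $C$ with $|C_{ii}|\le d$, with $|C_{ij}|\le1$ on edges, and with all other entries zero. It is *diffusive* if $C=-L$, where $L$ is the Laplacian of symmetric edge weights $A_{ij}\in[0,1]$.

A *ball* is measured in hops. For an unweighted diffusive network, the information distance of ref. [6] is a constant multiple of the hop distance, so its information neighborhoods are balls. Such networks are localized in the sense of ref. [6] when $d$ is fixed and $N$ is large. The letters $c$ and $K$ denote positive constants that may change between occurrences.

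### An Escape Rate That Determines the Error

Assign conductances $\sigma_{ij}\ge0$, not all zero, to the edges of $G$, and put $\pi_i=\sum_j\sigma_{ij}$. Let $\Lambda_\sigma\in[0,1]$ be the largest number such that

$$\sum_{\{i,j\}}\sigma_{ij}(f_i-f_j)^2\ \ge\ \Lambda_\sigma\sum_i\pi_if_i^2\qquad\text{for every local }f. \tag{2}$$

This is the slowest rate at which the random walk with conductances $\sigma$ leaves a neighborhood. We define the *escape rate* as $\Lambda=\max_\sigma\Lambda_\sigma$; the maximum exists by compactness. For balls of radius $\tau$ we write $\Lambda(\tau)$.

**Theorem 1.** *Fix $0<t<\infty$ and any neighborhoods on $G$. Then*

$$c\,\Lambda\ \le\ \sup\,(\tilde\lambda-\lambda)\ \le\ K\,\Lambda,$$

*where the supremum is over all networks on $G$ and all driver sets, and $c,K$ depend only on $d$ and $t$. The lower bound is achieved with $C$ symmetric and every node driven. For each $\sigma$ supported on a bipartite subgraph, some fully driven diffusive network has error at least $c\Lambda_\sigma$.*

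**Corollary.** *For a family of connected graphs of degree at most $d$, a fixed finite horizon, and balls of radius $\tau\to\infty$, the following are equivalent:*

1. *The error tends to zero uniformly over all networks on these graphs and all driver sets.*
2. *The error tends to zero uniformly over the fully driven diffusive networks on these graphs.*
3. *$\Lambda(\tau)\to0$ uniformly over the family.*

By Lemma 1 below, condition 3 is property A, so its equivalence with condition 1 is essentially Sako's theorem. Condition 2 shows that diffusive coupling already exhibits every obstruction, whether or not the graphs are bipartite. The proofs are in SI Text 1 and 2.

### Dependence on Neighborhood Radius and Size

For integers $S\ge\tau\ge1$, let

$$\Psi(\tau,S)=\min\Big\{1,\ \frac{\log^2(2S/\tau)}{\tau^2}\Big\}.$$

**Theorem 2.**

*(a) If all balls of radius $\tau$ have at most $S$ nodes, then $\Lambda(\tau)\le K\Psi(\tau,S)$ with $K$ absolute.*

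*(b) If the diameter of $G$ exceeds $2\tau$, then $\Lambda(\tau)\ge1/(18\tau^2)$, and conductances on a path achieve this bound.*

*(c) If $G$ excludes a fixed minor, as trees and planar graphs do, then $\Lambda(\tau)\le K/\tau^2$, with $K$ depending only on the minor.*

*(d) Let $C$ be any matrix and $\rho$ any metric on its nodes with $\sum_j(|C_{ij}|+|C_{ji}|)(1+\rho(i,j)^2)\le\Delta$ for all $i$. If the sets $\mathcal N_i=\{j:\rho(i,j)\le\tau\}$ have at most $S$ nodes, where now $\tau>0$ and $S\ge1$ are arbitrary, then*

$$\tilde\lambda-\lambda\le K\tau^{-2}\log^2(2S),$$

*with $K$ depending only on $\Delta$ and the finite horizon $t$.*

The proof is in SI Text 3. Theorem 1 fixes the neighborhoods before the weights are chosen, whereas the information distance depends on the weights. Part (d) covers that situation. For bounded degrees, its hypothesis follows from the locality condition $|C_{ij}|\le\kappa/v(\rho(i,j))$ of ref. [6].

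### The Infinite-Horizon Gramian of Diffusive Networks

For Laplacian dynamics, ref. [6] uses the projected Gramian

$$W=\int_0^\infty\Pi e^{-Ls}Be^{-Ls}\Pi\,ds,$$

where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. For a connected diffusive network, this is what we mean by $t=\infty$. Then $\lambda$ is the smallest eigenvalue on $\mathbf 1^\perp$, and $\tilde\lambda$ is given by Eq. 1.

This matrix is not uniformly localized: on a fully driven ring it has entries of order $N$. Nevertheless, the upper bound survives with a logarithmic loss (SI Text 4).

**Theorem 3.** *Consider a connected diffusive network on $G$ with largest weight $1$ and $t=\infty$. Let $\mu=\lambda_{\min}(L+B)$ be the gap of its pinned Laplacian. There is $K$, depending only on $d$, such that if $0<\Lambda(\tau)\le\mu^2/K$, then balls of radius $\tau+1$ give*

$$\tilde\lambda-\lambda\le K\mu^{-2}\Lambda(\tau)\log\frac1{\Lambda(\tau)}.$$

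If the weights equal $1$ and every node is within $h$ hops of a driver, then $\mu\ge(h+1)^{-1}(d+1)^{-h}$. This follows from the Cauchy–Schwarz inequality along shortest paths to the drivers.

## Uncontrollable Networks That Pass Local Tests

### Networks with Identical Neighborhoods

The next result, proved in SI Text 5, shows that processing the neighborhoods differently cannot improve the rate.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all integers $\tau\ge1$ and $S\ge100\tau$, there are arbitrarily large pairs of connected, unweighted diffusive networks of equal size $N$. Each has maximum degree $3$, has $3N/5$ drivers, has every node within one hop of a driver, and has at most $S$ nodes in each ball of radius $\tau$. For all $1\le t\le\infty$:*

1. *A bijection between their nodes preserves the rooted balls of radius $\tau$, including degrees and driver positions.*
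2. *The first network has $\lambda\ge c\,\Psi(\tau,S)$.*
3. *The second is uncontrollable, with $\lambda=0$, but has $\tilde\lambda\ge c\,\Psi(\tau,S)$.*

*There are also arbitrarily large uncontrollable networks with these degrees, weights, and driver density in which every set of at most $N/3$ nodes has sub-Gramian $\succeq cI$, for $1\le t<\infty$. Adding any $k$ drivers to them leaves $\lambda\le k/N$.*

An estimator that depends only on the list of unlabeled neighborhoods returns the same value on both networks, so it errs by at least $c\Psi/2$ on one of them. At a fixed finite horizon, Eq. 1 is therefore optimal up to constants in terms of $\tau$ and $S$.

### Consequences for Driver Placement

Maximizing the local estimate can select exactly the placement for which it is misleading (SI Text 6).

**Theorem 5.** *There are $c>0$ and arbitrarily large stable directed networks, with uniformly bounded degrees and weights, for which the following holds. Let $1\le t\le\infty$, and take any neighborhoods of at most $N/9$ nodes. Among placements of $5N/9$ drivers, the unique maximizer of $\tilde\lambda$ is uncontrollable, while another placement has $\lambda\ge c$.*

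This statement concerns exact maximization of Eq. 1. It does not analyze the particular greedy iteration of ref. [6].

## Discussion

Decay of the Gramian's entries does not force its least controllable direction to be concentrated near any node. Whether that direction can be imitated locally depends on the geometry of the graph, through the escape rate.

Slow convergence also occurs without tuned weights. Take a fully driven ring with independent uniform weights in $[0,1]$, the weight distribution used in ref. [6]. For a fixed finite horizon and any neighborhoods of at most $S$ nodes, the error exceeds $c/S^2$ with probability tending to one as $N\to\infty$ (SI Text 2). This effect comes from rare regions of very large networks, so it is compatible with the accurate estimates reported in ref. [6] at $N=1000$.

Our results do not address the local feedback design of ref. [6]. We also leave open whether the logarithm and the dependence on $\mu$ in Theorem 3 are necessary.

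## Materials and Methods

**Ramanujan graphs** (Morgenstern [12]). There are arbitrarily large connected, non-bipartite, cubic Cayley graphs whose girth tends to infinity and whose adjacency eigenvalues, apart from the simple eigenvalue $3$, lie in $[-2\sqrt2,2\sqrt2]$. Being finite, cubic, and vertex-transitive, they have no bridges. We write $\gamma_0=3-2\sqrt2$.

**Padded partitions** [13, 14]. For each excluded minor there is $\beta$ such that, for every $\tau$, every graph excluding that minor has a random partition with the following properties. Each part has diameter at most $\tau$ in the graph metric, and each ball of radius $\tau/\beta$ lies inside one part with probability at least $1/2$.

**Initial derivatives.** Suppose $f$ solves a monic homogeneous linear differential equation of order $m\le3$ with constant coefficients bounded by $6$. Then

$$\int_0^1f(s)^2ds\ge c\sum_{j<m}f^{(j)}(0)^2, \tag{3}$$

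with $c$ absolute. Indeed, the integral is continuous and positive on the compact set of coefficients and unit initial data.

**Origin of the techniques.** Averaging over a quadratic partition of unity is the IMS localization method [15]. Lemma 1 is a duality argument in the spirit of refs. [9, 16]. Quantitative forms of property A and their relation to volume growth are studied in ref. [17]. The use of graph covers to defeat local algorithms goes back to Angluin [18].

## Supplementary Information

### SI Text 1. Averaging over Neighborhoods

A *partition of unity* is a finite family of local vectors $\chi_a$ with $\sum_a\chi_a(i)^2=1$ for each node $i$. Put $\xi_i=(\chi_a(i))_a$ and $X_{ij}=\xi_i\cdot\xi_j$, so that $1-X_{ij}=\|\xi_i-\xi_j\|^2/2$. With $\circ$ denoting the entrywise product,

$$\sum_a(\chi_a\circ x)^TY(\chi_a\circ x)=x^T(Y\circ X)x \tag{S1}$$

for every matrix $Y$ and vector $x$.

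**Lemma 1.** *The escape rate $\Lambda$ is the minimum, over partitions of unity, of the largest value of $1-X_{ij}$ on an edge.*

*Proof.* Summing Eq. 2 over $f=\chi_a$ shows that $\Lambda$ is at most this largest value. For the converse, if $\Lambda=1$ take $X=I$. Otherwise fix $\varepsilon\in(\Lambda,1)$, and let $\mathcal K$ be the convex hull of the matrices $ff^T$ with $f$ a local unit vector. This set is compact.

For each probability vector $\sigma$ on the edges, some $Y\in\mathcal K$ makes

$$\sum_{\{i,j\}}\sigma_{ij}\big[(1-\varepsilon)(Y_{ii}+Y_{jj})-2Y_{ij}\big]$$

negative. By the minimax theorem, a single $Y\in\mathcal K$ makes every bracket nonpositive. Then $Y_{ii}>0$ forces $Y_{ij}>0$, and hence $Y_{jj}>0$, at each neighbor $j$. By connectivity, the whole diagonal is positive.

The matrix $X_{ij}=Y_{ij}/\sqrt{Y_{ii}Y_{jj}}$ has unit diagonal, belongs to $N\mathcal K$, and satisfies $X_{ij}\ge1-\varepsilon$ on edges. Let $\varepsilon\downarrow\Lambda$ and use compactness. Any unit-diagonal element of $N\mathcal K$ comes from a partition of unity. ∎

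**Lemma 2.** *Given a partition of unity, let $\alpha_p$ be the spectral norm of the matrix $(|C_{ij}|\,\|\xi_i-\xi_j\|^p)_{ij}$, and let $\omega=\lambda_{\max}((C+C^T)/2)$. For finite $t$,*

$$0\le\tilde\lambda-\lambda\le\int_0^t(\alpha_2s+4\alpha_1^2s^2)e^{2\omega s}\,ds.$$

*Proof.* Apply Eq. S1 to a unit eigenvector $x$ for $\lambda$. Since $\sum_a\|\chi_a\circ x\|^2=1$, we get $\tilde\lambda-\lambda\le\|W\circ X-W\|$.

To bound this norm, we represent $W\circ X$ through a change of basis at each node. Enlarge the space containing the $\xi_i$ by an orthogonal unit vector $e_0$, and set

$$U_i=I-(e_0-\xi_i)(e_0-\xi_i)^T.$$

This is a reflection with $U_ie_0=\xi_i$ and $\|U_i-U_j\|\le\sqrt2\|\xi_i-\xi_j\|$. Define

$$U=\bigoplus_iU_i,\qquad V=I\otimes e_0,\qquad \hat C=C\otimes I,\qquad E=U\hat CU-\hat C.$$

The blocks of $E$ are $C_{ij}(U_iU_j-I)$, and $E_0:=V^TEV=C\circ X-C$. Hence $\|E\|\le\sqrt2\alpha_1$ and $\|E_0\|\le\alpha_2/2$.

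Let $F(C)$ be an everywhere convergent power series in $C$, $C^T$, and $B$. On the enlarged space we use $B\otimes I$, which commutes with $U$. Therefore $V^TF(\hat C+E)V=F(C)\circ X$. Each term linear in $E$ has the form $(Y\otimes I)E(Y'\otimes I)$, possibly with $E^T$ in place of $E$, and it compresses to $YE_0Y'$ or $YE_0^TY'$. Writing $\Phi(\zeta)=F(\hat C+\zeta E)$, we obtain

$$F(C)\circ X-F(C)=\frac{d}{d\zeta}F(C+\zeta E_0)\Big|_{\zeta=0}+V^T\big[\Phi(1)-\Phi(0)-\Phi'(0)\big]V. \tag{S2}$$

Take $F(C)=e^{Cs}Be^{C^Ts}$. For $0\le\zeta\le1$, the matrix $\hat C+\zeta E$ is a convex combination of $\hat C$ and $U\hat CU$, so its symmetric part is at most $\omega I$. By Duhamel's formula, the first term in Eq. S2 has norm at most $2s\|E_0\|e^{2\omega s}$, and $\|\Phi''(\zeta)\|\le4s^2\|E\|^2e^{2\omega s}$. Taylor's formula and integration over $s$ finish the proof. ∎

### SI Text 2. The Worst-Case Error on a Given Graph

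**Upper bound in Theorem 1.** Lemma 1 provides a partition of unity with $\alpha_p\le d(2\Lambda)^{p/2}$. Apply Lemma 2 with $\omega\le2d$.

**Lower bound in Theorem 1.** Given $\sigma$, put

$$m_{ij}=\sqrt{\sigma_{ij}},\qquad \phi_i=\sum_jm_{ij},\qquad A_{ij}=\frac{m_{ij}}{\phi_i+\phi_j},$$

with $A_{ij}=0$ when $\sigma_{ij}=0$. Define the symmetric matrix $Q$ by $x^TQx=\sum_{\{i,j\}}A_{ij}(x_i+x_j)^2$. Nodes with $\phi_i=0$ give zero rows of $Q$. On the remaining nodes, substituting $x_i=\phi_if_i$ gives

$$x^TQx=\sum_i\phi_i^2f_i^2-\sum_{\{i,j\}}m_{ij}\frac{\phi_i\phi_j}{\phi_i+\phi_j}(f_i-f_j)^2.$$

Thus $\lambda_{\max}(Q)=1$. Also $\phi_i\phi_j/(\phi_i+\phi_j)\ge m_{ij}/2$ and $\phi_i^2\le d\pi_i$. By Eq. 2, every local unit vector therefore satisfies $x^TQx\le1-\Lambda_\sigma/(2d)$.

Take $C=-Q$ and $B=I$. Then $W=g(Q)$, where $g(u)=\int_0^te^{-2us}ds$ is decreasing and convex. We have $\lambda=g(1)$, and Jensen's inequality gives

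$$\tilde\lambda\ge g\Big(1-\frac{\Lambda_\sigma}{2d}\Big)\ge\lambda+\frac{|g'(1)|}{2d}\Lambda_\sigma.$$

If the support of $\sigma$ is bipartite, reversing the signs of one side turns $Q$ into the Laplacian of $A$ and preserves $\lambda$ and $\tilde\lambda$. ∎

**Proof of the Corollary.** Theorem 1 gives 3 ⇒ 1, and 1 ⇒ 2 is immediate. Assume condition 2. By Theorem 1, $\Lambda_\sigma\to0$ uniformly over conductances with bipartite support. Call a partition *$r$-bounded* if each part lies in a ball of radius $r$.

*Step 1: for each $\varepsilon>0$ there is $r$ such that every $\sigma$ with bipartite support has an $r$-bounded partition cutting at most a fraction $\varepsilon$ of its weight.*

Choose $r$ so that $\Lambda_\sigma<\varepsilon^2/8$ for all such $\sigma$. By Cauchy–Schwarz, some local $f$ satisfies

$$\sum\sigma_{ij}|f_i^2-f_j^2|<\frac\varepsilon2\sum\pi_if_i^2.$$

Hence some level set $P$ of $f^2$ has boundary weight less than $\varepsilon\pi(P)/2$. Discard from $P$ any nodes with $\pi_i=0$. Make $P$ a part, set the conductances meeting it to zero, and repeat. At each step $\pi(P)$ is at most twice the weight removed, which proves the claim. Leftover nodes become singletons.

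*Step 2: general conductances.* Let $b(r)$ be the supremum, over the family and all $\sigma$ of total weight $1$, of the least weight cut by an $r$-bounded partition. Given $\sigma$, take an optimal partition and split its parts into connected components. Each has at most $n_r=(d+1)^r$ nodes.

Properly two-color a spanning tree of each part, and interchange the two colors of each part independently at random. For some outcome, at least half the cut weight joins opposite colors. Define $\sigma'=\sigma$ on those cut edges, $\sigma'=\pi(P)$ on each tree edge of a part $P$, and $\sigma'=0$ elsewhere. Then $\sigma'$ has bipartite support and total weight at most $1+2n_r$.

By Step 1, an $r'$-bounded partition cuts $\sigma'$-weight at most $\varepsilon$, with $r'$ depending only on $r$, $\varepsilon$, and the family. If it splits an old part $P$, it cuts a tree edge of weight $\pi(P)$, which is at least the $\sigma$-weight inside $P$. Its $\sigma$-cut is therefore at most $b(r)/2+\varepsilon$. So $b(r')\le b(r)/2+\varepsilon$, and since $b$ is nonincreasing, $b(r)\to0$. Summing Eq. 2 over the indicators of the parts gives $\Lambda(r)\le b(r)$. ∎

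**The random ring.** The Laplacian is dominated by that of the unit-weight ring. A unit vector on at most $S<N$ nodes thus has $x^TLx\le2+2\cos(\pi/(S+1))$. Arbitrarily long runs of weights near $1$ occur as $N\to\infty$, so $\lambda_{\max}(L)\to4$ in probability. Jensen's inequality for $g$ gives the claim in the Discussion.

### SI Text 3. Bounds in Terms of Radius and Size

**Part (a).** The case $\tau<8$ follows from $\Lambda\le1$. If some ball of radius $\tau$ is the whole graph, then $\Lambda=0$. Otherwise put $r=\lfloor\tau/4\rfloor$; every ball of radius $r$ has at least $r$ nodes.

Given $\sigma$, choose a node $o$ whose ball of radius $2r$ has the largest $\pi$-mass, and call this mass $p$. Let $\mathcal B$ be the ball of radius $3r$ about $o$. A maximal subset of $\mathcal B$ with mutual distances greater than $2r$ has at most $S/r$ elements, because their radius-$r$ balls are disjoint and lie within distance $\tau$ of $o$. Their radius-$2r$ balls cover $\mathcal B$, so $\pi(\mathcal B)\le pS/r$.

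Define $\theta$ by $e^{\theta r}=2\sqrt{S/r}$, and set

$$h_i=e^{-\theta(\operatorname{dist}(o,i)-2r)_+},\qquad f_i=(h_i-e^{-\theta r})_+.$$

Then $f$ is local and $\sum\pi_if_i^2\ge p/4$. If $f$ differs across an edge, both endpoints lie in $\mathcal B$ and $|f_i-f_j|\le\theta\max(h_i,h_j)$. Hence

$$\sum\sigma_{ij}(f_i-f_j)^2\le\theta^2\sum_{i\in\mathcal B}\pi_ih_i^2\le2\theta^2\Big(\sum\pi_if_i^2+\frac p4\Big)\le4\theta^2\sum\pi_if_i^2.$$

So $\Lambda\le\min\{1,4\theta^2\}\le K\Psi$.

**Part (b).** Put unit conductances on a shortest path with $2\tau+1$ edges. A local $f$ vanishes at one of its endpoints, so $f_i^2\le(2\tau+1)\sum\sigma_{jk}(f_j-f_k)^2$ along the path. Since $\sum\pi_i=2(2\tau+1)$, we get $\Lambda_\sigma\ge1/(2(2\tau+1)^2)\ge1/(18\tau^2)$.

**Part (c).** We may assume that no ball of radius $\tau$ is the whole graph. For each part $P$ of a padded partition, the vector $f_i=\operatorname{dist}(i,P^c)$ is local. Sum Eq. 2 over the parts and take expectations. The left side is at most $2\sum\sigma_{ij}$, and the right side is at least $\Lambda_\sigma(\tau/\beta)^2\sum\sigma_{ij}$.

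**Part (d).** Define $\theta$ by $e^{\theta\tau}=2\sqrt S$, and put

$$\eta_i(a)=(e^{-\theta\rho(i,a)}-e^{-\theta\tau})_+,\qquad \bar\eta_i=\eta_i+e^{-\theta\tau}\mathbf 1_{\mathcal N_i}.$$

Then $\|\eta_i\|\ge1/2$ and $\|\bar\eta_i\|\le2\|\eta_i\|$. Moreover,

$$|\eta_i(a)-\eta_j(a)|\le\theta\rho(i,j)\max\{\bar\eta_i(a),\bar\eta_j(a)\}.$$

The vectors $\xi_i=\eta_i/\|\eta_i\|$ define a partition of unity, with $\chi_a$ supported in $\mathcal N_a$, and

$$\|\xi_i-\xi_j\|\le\frac{2\|\eta_i-\eta_j\|}{\max(\|\eta_i\|,\|\eta_j\|)}\le6\theta\rho(i,j).$$

Thus $\alpha_p\le(6\theta)^p\Delta$ for $p=1,2$, and $\omega\le\Delta$. Apply Lemma 2. ∎

### SI Text 4. The Infinite Horizon

Write $\Lambda=\Lambda(\tau)$ and take the partition of unity from Lemma 1. Since $\mu\le1$, the hypothesis lets us assume that $\Lambda$ is small in terms of $d$.

**A bounded potential.** Let $x\perp\mathbf 1$ be a unit eigenvector for $\lambda$, and solve $Lz=x$ with $z\perp\mathbf 1$. Because $\|L\|\ge2$, testing $W$ on a top eigenvector of $L$ gives $\lambda\le1/4$. The Lyapunov equation $LW+WL=\Pi B\Pi$ gives $z^TBz=2\lambda x^Tz$. Therefore

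$$\mu\|z\|^2\le z^T(L+B)z=(1+2\lambda)x^Tz,$$

so $\|z\|\le2/\mu$, however small the spectral gap of $L$ may be.

**Local test vectors.** The vectors $x_a=L(\chi_a\circ z)$ are supported in balls of radius $\tau+1$. For nodes within two hops, $1-X_{ij}\le4\Lambda$. With $Y=LWL$, Eq. S1 gives

$$\sum_a\|x_a\|^2\ge1-16d^2\Lambda\|z\|^2,\qquad \sum_ax_a^TWx_a\le\lambda+\|Y\circ X-Y\|\,\|z\|^2.$$

Theorem 3 follows by taking the ratio, once we prove

$$\|Y\circ X-Y\|\le K\Lambda\log(1/\Lambda). \tag{S3}$$

We have $Y=\int_0^\infty F_s(L)\,ds$, where $F_s(L)=Le^{-sL}BLe^{-sL}$. We use Eq. S2 with $L$ in place of $C$, so that $\hat L=L\otimes I$, $\|E\|\le2d\sqrt\Lambda$, and $\|E_0\|\le d\Lambda$. Put $\delta=2\sqrt{d\Lambda}$ and $s_1=1/(64\delta^2)$.

*Times $s\le1$.* The function $F_s$ is bounded by $K$ under complex perturbations of norm at most $1$. Cauchy's estimates in Eq. S2 give $\|F_s\circ X-F_s\|\le K(\|E_0\|+\|E\|^2)\le K\Lambda$.

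*Times $1\le s\le s_1$.* For a complex vector $y$ in the enlarged space, $y^*U\hat LUy=\sum A_{ij}\|U_iy_i-U_jy_j\|^2$. Since $\|U_i-U_j\|\le2\sqrt\Lambda$ on edges, its square root differs from $(y^*\hat Ly)^{1/2}$ by at most $\delta\|y\|$. Hence

$$|y^*Ey|\le2\delta(y^*\hat Ly)^{1/2}\|y\|+\delta^2\|y\|^2\le2\delta\sqrt s\;y^*(\hat L+s^{-1}I)y.$$

For complex $|\zeta|\le R:=1/(4\delta\sqrt s)$, the numerical range of $Z=I+s(\hat L+\zeta E)$ therefore lies in the sector $|\arg|\le\pi/6$. So $\|e^{-uZ}\|\le1$ for $|u-1|\le1/2$, and Cauchy's estimate in $u$ gives $\|Ze^{-Z}\|\le2$. It follows that

$$\|(\hat L+\zeta E)e^{-s(\hat L+\zeta E)}\|\le\frac{3e}{s},\qquad \|F_s(\hat L+\zeta E)\|\le\frac{81}{s^2}.$$

As $R\ge2$, the remainder in Eq. S2 is at most $162s^{-2}R^{-2}\le K\Lambda/s$. The same sector argument applies to $L+\zeta E_0$ for $|\zeta|\le1/(2sd\Lambda)$, so the derivative term is also at most $K\Lambda/s$.

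*Times $s\ge s_1$.* Here $\|F_s\circ X\|\le\|F_s\|\le s^{-2}$, which contributes at most $2/s_1\le K\Lambda$.

Adding the three ranges proves Eq. S3. ∎

### SI Text 5. Construction of the Network Pairs

**Two covers.** Let $H$ be one of the Ramanujan graphs above, with $n$ vertices. For an edge $e=uv$, let $b_e$ be the indicator vector of $\{u,v\}$. Then $Q_H=\sum_eb_eb_e^T\succeq\gamma_0I$.

The $3n/2$ numbers $b_e^TQ_H^{-1}b_e$ sum to $n$, so one of them is at most $2/3$. For that edge, $Q_{H-e}\succeq Q_H/3$. Form $H_1$ from two copies of $H-e$ by adding the crossed edges $uv'$ and $u'v$. It is connected and cubic, and $Q_{H_1}\succeq(\gamma_0/3)I$.

Let $H_0$ be the bipartite double cover of $H$, which is also connected and cubic. Its adjacency eigenvalues are those of $H$ and their negatives. Thus the kernel of $Q_{H_0}$ is spanned by a vector of signs, and its other eigenvalues are at least $\gamma_0$. By Cauchy–Schwarz, if $y$ vanishes on a fraction $\varepsilon$ of the vertices, then

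$$y^TQ_{H_0}y\ge\varepsilon\gamma_0\|y\|^2. \tag{S4}$$

**The networks.** Fix an odd integer $\ell$. Replace each edge of $H_1$, and likewise of $H_0$, by a chain of $\ell$ links with multiplicities $1,2,1,\dots,2,1$. The result is a cubic multigraph, whose vertices are the undriven nodes. Subdivide each of its edges by one driver node. This gives a simple graph in which undriven nodes have degree $3$, drivers have degree $2$, and $3/5$ of the nodes are drivers.

Both networks are two-sheeted covers of the network built in the same way from $H$. When the girth of $H$ is large, the edges of $H$ whose chains meet a ball of radius $\tau$ form a tree. Over a tree, either cover consists of two disjoint copies. Any bijection that respects the covering maps therefore satisfies statement 1.

**Choice of $\ell$.** Put $b=\log_2(S/(24\tau))\ge2$, and let $\ell$ be the smallest odd integer that is at least $\tau/(2b)$. Then $\ell\le\max\{1,3\tau/(2b)\}\le\tau$, so $\ell^{-2}\ge c\Psi(\tau,S)$. A chain is $2\ell$ hops long and has at most $3\ell$ nodes. A ball of radius $\tau$ is covered by at most $2^{\lceil\tau/(2\ell)\rceil+2}$ chains, so it has at most $24\tau2^b=S$ nodes.

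**A lower bound on the Gramian.** Write $x=(y,z)$ for the undriven and driven coordinates, and let $M$ be the unsigned edge–vertex incidence matrix of the multigraph. Then

$$L=\begin{pmatrix}3I&-M^T\\-M&2I\end{pmatrix}.$$

The driven part of $e^{-Ls}x$ satisfies

$$\ddot z+5\dot z+(6I-MM^T)z=0,\qquad \dot z(0)=My-2z.$$

Diagonalize $MM^T$, whose eigenvalues lie in $[0,6]$, and apply Eq. 3. With $W^1$ denoting the Gramian at horizon $1$,

$$x^TW^1x\ge c\,(\|z\|^2+\|My\|^2). \tag{S5}$$

Let $\bar y$ be the restriction of $y$ to the vertices of $H_j$, and suppose $\bar y^TQ_{H_j}\bar y\ge\gamma\|\bar y\|^2$. On a chain with values $y_0,\dots,y_\ell$, put $D=\sum_{i<\ell}(y_i+y_{i+1})^2$. Since $\ell$ is odd, alternating sums give

$$(y_0+y_\ell)^2\le\ell D,\qquad y_i^2\le2y_0^2+2\ell D.$$

The values of $D$ sum over the chains to at most $\|My\|^2$. Therefore

$$\|y\|^2\le7\ell\|\bar y\|^2+2\ell^2\|My\|^2\le(7/\gamma+2)\ell^2\|My\|^2. \tag{S6}$$

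**Statement 2.** For $H_1$, Eq. S6 holds for every $y$, with $\gamma=\gamma_0/3$. So $W^1\succeq c\ell^{-2}I$. Longer horizons only increase the Gramian, including the projected one on $\mathbf 1^\perp$.

**Statement 3.** For $H_0$, the multigraph is bipartite because $\ell$ is odd. Its sign vector $y$ satisfies $My=0$. Thus $x_*=(y,0)$ is an eigenvector of $L$ with eigenvalue $3$ that vanishes at every driver, and $\lambda=0$ for all horizons.

For large $n$, a local vector vanishes on at least $1/6$ of the vertices of $H_0$. Eqs. S4–S6 then give $x^TW^1x\ge c\ell^{-2}\|x\|^2$, which proves the claim for finite $t\ge1$. For $t=\infty$, use $x^TWx\ge(\Pi x)^TW^1(\Pi x)$ together with $\|W^1\|\le1$ and $\|x-\Pi x\|\le\sqrt{S/N}\|x\|$, and take $N$ large.

**The final assertion.** Take $H_0$ and $\ell=1$. The vertices of $H_0$ are then $2N/5$ of the nodes, so a set of at most $N/3$ nodes omits at least $1/6$ of them. Eqs. S4–S6 bound its sub-Gramian below by $cI$. After $k$ drivers are added, the Rayleigh quotient of $x_*$ is at most $\frac16\cdot\frac{k}{2N/5}\le k/N$. ∎

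### SI Text 6. Construction for Driver Placement

Let $H_0$ have $m$ vertices and unsigned incidence matrix $M$. Create nodes $y_u,p_u,q_u$ for each vertex $u$, and a node $z_e$ for each edge $e$. Then $N=9m/2$, and the budget is $5m/2$ drivers.

Add links of weight $1$ from $z_e$ to $y_u$ whenever $u\in e$, from $p_u$ to $y_u$, and from $p_u$ to $q_u$. Add a link of weight $\varepsilon\in(0,1/4]$ from $q_u$ to $p_u$. With $A$ the resulting adjacency matrix, put $C=A-I$. Its eigenvalues are $-1$ and $-1\pm\sqrt\varepsilon$, so it is stable. We have $x^TWx=\int_0^te^{-2s}\|Bx(s)\|^2ds$, where $x(s)=e^{A^Ts}x$ satisfies

$$\dot y=0,\qquad \dot z=My,\qquad \dot p=y+q,\qquad \dot q=\varepsilon p.$$

If some $z_e$, or both nodes of some pair $\{p_u,q_u\}$, are undriven, then $W$ has a zero diagonal entry and $\tilde\lambda=0$. Every other placement within the budget consists of all the $z_e$ and exactly one node of each pair.

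Suppose some $q_u$ is chosen. Starting from the unit vector at $p_u$, the only output is $q_u(s)=\sqrt\varepsilon\sinh(\sqrt\varepsilon s)\le\varepsilon se^{s/2}$. Hence $\tilde\lambda\le2\varepsilon^2$.

Suppose all the $p_u$ are chosen. Since $\ddot z=0$ and $\ddot p=\varepsilon p$, Eq. 3 gives

$$x^TWx\ge c\,(\|z\|^2+\|My\|^2+\|p\|^2+\|y+q\|^2).$$

A local vector has at most $N/9=m/2$ nonzero entries, so Eq. S4 yields $\tilde\lambda\ge c_1$ with $c_1$ independent of $\varepsilon$. Fix $\varepsilon$ with $2\varepsilon^2<c_1$. This placement is then the unique maximizer of $\tilde\lambda$. It is uncontrollable, because the state with $y$ the sign vector, $q=-y$, and $p=z=0$ produces no output.

Finally, suppose all the $q_u$ are chosen. Since $\dddot q=\varepsilon\dot q$, Eq. 3 gives, for every $x$,

$$x^TWx\ge c\,(\|z\|^2+\|q\|^2+\varepsilon^2\|p\|^2+\varepsilon^2\|y+q\|^2)\ge c'\varepsilon^2\|x\|^2.$$

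This placement has $\lambda$ bounded below independently of $N$. ∎
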